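# Sharp regularity of the pathwise robust Duncan–Mortensen–Zakai equation with rapidly varying state noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *a priori* estimates of Meng, Wang, Yau and Zhang for the pathwise robust Duncan–Mortensen–Zakai (DMZ) equation assume that the diffusion matrix $A(t)$ has a bounded time derivative. We study how far this assumption can be relaxed for the Dirichlet problem on a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$, with bounded data and at positive times. If $A$ is only measurable and uniformly elliptic, the solution lies in $H^{1/2}$. If $|A'|\le\Lambda$, its $H^1$ norm is $O(\Lambda^{1/4})$ as $\Lambda\to\infty$. Neither exponent can be improved uniformly in the domain and the ellipticity ratio $\kappa$. In the examples, one noise intensity varies in time and one face of a cube is perturbed by a function with arbitrarily small Lipschitz constant. They apply to every smooth drift and sensor and every bounded observation path. On every nonconvex polygon, the worst Hölder exponent is $(\log4+o(1))/\log\kappa$, and the example behind this answers a question of Kozlov and Nazarov in the negative. Finally, on a suitable Lipschitz domain the solution can fail to lie in $L^2_tH^\nu_x$ for some $\nu<3/2$.

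## 1 Introduction

In nonlinear filtering, the state $x_t\in\mathbb R^d$ of the model

$$dx_t=f(x_t,t)\,dt+G(t)\,dv_t,\qquad dy_t=h(x_t,t)\,dt+dw_t$$

is estimated from the observation $y$. The independent Brownian motions $v,w$ have covariance rates $Q(t),S(t)$. An exponential transformation turns the DMZ equation for the conditional density into a parabolic equation, the pathwise robust DMZ (PR-DMZ) equation. For computation, it is restricted to a bounded domain $\Omega$ with zero boundary values [2, 3]. Its leading coefficient $A=GQG^T$ depends on time only.

Meng, Wang, Yau and Zhang [1] study this problem on Lipschitz domains. They estimate derivatives of the solution with weights such as powers of $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. From these estimates they pass to Sobolev regularity and to Hölder continuity with exponent above $1/2$. Their Assumption 3.2 is that $\Lambda=\|A'\|_\infty$ is finite, and their constants grow exponentially with $\Lambda$. This excludes state noise that switches between regimes.

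There is good reason to expect the assumption to be unnecessary. For coefficients measurable in $t$ and independent of $x$, the weighted Sobolev theory of the heat equation carries over on $C^1$ domains [6] and on convex domains [7]. On Lipschitz domains, solutions of the heat equation lie in $H^\nu$ for all $\nu<3/2$ at positive times [4], and caloric measure has a square-integrable density [5]. We show that these two properties fail already for

$$u_t=\tfrac12\big(a(t)\,u_{x_1x_1}+u_{x_2x_2}\big),\qquad a(t)\in\{1,\kappa\}.$$

Our results concern $d\ge2$, matrices with $\mathrm{Id}\le A\le\kappa\,\mathrm{Id}$, bounded nonnegative initial data, and times bounded away from zero. The drift and sensor are smooth and the observation path is bounded.

1. **Measurable $A$.** On every bounded Lipschitz domain, $u(t)\in H^{1/2}$ and $\int\delta^{2k-1}|D^ku(t)|^2<\infty$ (Corollary 3.3). For each $\varepsilon>0$ there are a domain and a matrix $A$, with $\kappa$ large, for which $u(T)\notin H^{1/2+\varepsilon}$ and the weighted $H^k$ estimate fails with weight $\delta^{2k-1-2\varepsilon}$, for every $k\ge1$ (Theorem 4.2).
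2. **Lipschitz $A$.** For $\Lambda\ge1$ one has $\|\nabla u(t)\|_{L^2}\le C\Lambda^{1/4}$ (Theorem 3.4). No smaller exponent is valid for all $\Omega$ and $\kappa$ (Theorem 4.2).
3. **Hölder continuity.** On a nonconvex polygon, the worst exponent over measurable $A$ is $(\log4+o(1))/\log\kappa$, whatever the angles are (Theorem 4.3).
4. **Estimates integrated in time.** There is an example with $u\notin L^2_tH_x^{3/2-\varepsilon_0}$ for some $\varepsilon_0>0$. In it, the exit law of the drift-free signal has no square-integrable density (Theorem 4.5 and Corollary 4.6).

The closest earlier work is that of Kozlov and Nazarov [8], continued by Kim, Lee and Seo [9]. They describe solvability in a wedge through a critical exponent. Kozlov and Nazarov prove that this exponent is positive. When $A$ is piecewise constant with finitely many layers, they prove that it equals the minimum of the exponents of the layers, and they ask about infinitely many layers [8, Remark 3]. Corollary 4.4 shows that the formula then fails.

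The counterexamples to parabolic Sobolev estimates and maximal regularity in [10–13] use coefficients that depend on $x$. In a half-space, with real coefficients independent of the transversal variable, parabolic measure is absolutely continuous [14]. A recent preprint [15] shows that the global $L^2$ Dirichlet estimate can fail there for symmetric coefficients. In Corollary 4.6 the coefficients are constant in space, and square integrability fails on a bounded Lipschitz cylinder.

Our proofs are probabilistic. The boundary has trenches at a geometric sequence of scales. A short burst of horizontal noise carries a particle near the boundary to a point above a much deeper trench, before it has time to move vertically. Each burst therefore enlarges the distance to the boundary by a factor of order $\sqrt\kappa$, with a probability independent of $\kappa$. Deterministic switching of directions is a known device for changing the behaviour of random walks; see [16].

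Section 2 collects preliminaries. Section 3 proves the *a priori* estimates, and Section 4 constructs the examples. Section 5 concludes.

## 2 Preliminaries

### 2.1 Pathwise robust DMZ model

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and fix $T>0$. Put $\Phi=h^TS^{-1}y_t$ and write the unnormalized density as $e^\Phi u$. Then

$$
\begin{cases}
u_t=\frac12\operatorname{tr}(A(t)D^2u)+F\cdot\nabla u+Ju&\text{in }\Omega\times(0,T],\\
u=0&\text{on }\partial\Omega\times(0,T],\\
u(\cdot,0)=\sigma_0,
\end{cases}\tag{2.1}
$$

where $F=A\nabla\Phi-f$ and

$$J=-\partial_t(h^TS^{-1})y_t+\tfrac12\operatorname{tr}(AD^2\Phi)+\tfrac12A\nabla\Phi\cdot\nabla\Phi-\operatorname{div}f-f\cdot\nabla\Phi-\tfrac12h^TS^{-1}h.$$

The following assumptions are in force throughout.

**Assumption 2.1.** The matrix $A(t)$ is symmetric and measurable, and $\mathrm{Id}\le A(t)\le\kappa\,\mathrm{Id}$.

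**Assumption 2.2.** The functions $F,J,\sigma_0$ are bounded and measurable, $\sigma_0\ge0$, and $\int_\Omega\sigma_0>0$.

The lower bound $\mathrm{Id}$ is a normalization of time. For smooth $f,h,S^{-1}$ and bounded $y$, the functions $F,J$ and all their spatial derivatives are bounded, and these bounds involve $A$ only through $\kappa$.

Constants $C,c>0$ may depend on $\Omega,T,\kappa,\sigma_0$, on bounds for $F,J$ and their spatial derivatives, and on the fixed parameters of a statement. **They do not otherwise depend on $A$.**

**Proposition 2.3 (standard facts).** *Problem (2.1) has a unique weak solution in $C([0,T];L^2)\cap L^2(0,T;H^1_0)$, with the following properties.*

1. *It is continuous on $\overline\Omega\times(0,T]$, vanishes on $\partial\Omega$, and satisfies $0\le u\le C$.*
2. *It satisfies $u\ge c$ on each fixed compact subset of $\Omega\times(0,T]$.*
3. *It belongs to $W^{2,1}_{q,\mathrm{loc}}$ for every $q<\infty$. Suppose that $k\ge1$ and that $F,J$ have bounded spatial derivatives up to order $k-1$. If $B_\rho(x)\subset\Omega$ and $\rho^2\le\min(t,1)$, then*

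$$|D^ku(x,t)|\le C\rho^{-k}\sup_{B_\rho(x)\times(t-\rho^2,t]}u.\tag{2.2}$$

For existence and (1), see [17, Chapter III]. Statement (2) follows from the interior lower bound for the Green function and Harnack's inequality [18]. Statement (3) is the interior $W^{2,1}_q$ estimate for leading coefficients measurable in time [19], applied to the differentiated equation with $q>d+2$.

### 2.2 Weighted Sobolev space

As in [1, 21], the space $H^k(\Omega;\delta,\eta)$ has squared norm $\sum_{m\le k}\int_\Omega\delta^\eta|D^mv|^2$.

For a function $\phi:\mathbb R\to[0,\frac12]$ with Lipschitz constant at most $1$, define the perturbed cube

$$\Omega_\phi=\{x:\ -\phi(x_1)<x_2<2,\ \ |x_i|<1\text{ for }i\ne2\}.$$

Let $\varrho(x)=x_2+\phi(x_1)$, and let $U=\{x:0<\varrho<1,\ |x_i|<\frac12\text{ for }i\ne2\}$. On $U$ we have $\varrho/2\le\delta\le\varrho$.

**Lemma 2.4 (Hardy inequalities).** *Let $v\in C(\overline{\Omega_\phi})$ vanish on the boundary. For $\frac12<\nu<\frac32$, $k\ge1$ and $q>1$,*

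$$\int_U\frac{v^2}{\varrho^{2\nu}}\le C\min\Big\{\|v\|^2_{H^\nu(\Omega_\phi)},\ \|v\|^2_{H^k(\Omega_\phi;\delta,2k-2\nu)}\Big\},\qquad \int_U\frac{|v|^q}{\varrho^q}\le C\int_{\Omega_\phi}|\nabla v|^q.$$

*Proof.* We integrate one-dimensional inequalities over the lines parallel to the $x_2$-axis. For the $H^\nu$ bound, extend $v$ to $H^\nu(\mathbb R^d)\subset L^2(\mathbb R^{d-1};H^\nu(\mathbb R))$ and use the fractional Hardy inequality [22, Chapter 1, §11]

$$\int_0^\infty r^{-2\nu}|g(r)-g(0)|^2dr\le C\|g\|_{H^\nu(\mathbb R)}^2.$$

For the weighted bound, use

$$\int_0^1r^{\eta-2}g^2\le C\int_0^1r^\eta(g'^2+g^2).$$

This holds for $\eta>1$, and also for $\eta<1$ if $g(0)=0$ [21]. Apply it to $\partial_{x_2}^{m-1}v$ with $\eta=2m-2\nu$, for $m=k,\dots,1$. Here $\eta>1$ when $m\ge2$, and $\eta<1$ when $m=1$. The last assertion is the classical $L^q$ Hardy inequality. ∎

### 2.3 Probabilistic representation

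Fix $(x,t)$ and a standard Brownian motion $W$. Set

$$\xi_s=\int_0^sA(t-r)^{1/2}dW_r,\qquad\tau=\inf\{s:x+\xi_s\notin\Omega\},$$

where $A=\mathrm{Id}$ at negative times.

**Lemma 2.5.** *Let $p>1$ and $0<s<t$. Then*

$$u(x,t)\le C\,\mathbb P(\tau>s)^{1/p}.\tag{2.3}$$

*If $\mathcal A\subset\{\tau>s\}$ is an event on which $u(x+\xi_s,t-s)\ge m$, then*

$$u(x,t)\ge c\,m\,\mathbb P(\mathcal A)^p.\tag{2.4}$$

*Proof.* Extend $F,J$ by zero outside $\Omega$. With the coefficients evaluated at $(x+\xi_r,t-r)$, put

$$Z_s=\exp\Big(\int_0^sA^{-1/2}F\cdot dW_r+\int_0^s\big(J-\tfrac12|A^{-1/2}F|^2\big)dr\Big).$$

The integrands are bounded, so $\mathbb EZ_s^q\le C_q$ for every real $q$. Apply Itô's formula for $W^{2,1}_q$ functions [20, §2.10] on subdomains exhausting $\Omega$. By Proposition 2.3(1), the limit is

$$u(x,t)=\mathbb E\big[Z_s\,u(x+\xi_s,t-s);\ \tau>s\big].$$

Hölder's inequality gives (2.3). It also gives $\mathbb P(\mathcal A)^p\le\mathbb E[Z_s;\mathcal A]\,(\mathbb EZ_s^{-1/(p-1)})^{p-1}$, which implies (2.4). ∎

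## 3 A priori estimate without time regularity

### 3.1 A priori estimate

Fix $\mu>0$ and consider the cone $\Gamma=\{z:z_1\le-\mu|(z_2,\dots,z_d)|\}$. In the next lemma, $\xi_s=\int_0^sA(r)^{1/2}dW_r$, where $A$ satisfies Assumption 2.1 on $[0,\infty)$. Let $e(R)$ be the supremum, over all such $A$ and all $|x|\le1$, of the probability that $x+\xi$ reaches $\{|z|=R\}$ without meeting $\Gamma$.

**Lemma 3.1.** *There is $R>1$, depending on $d,\mu,\kappa$, such that $e(R)<1$. If $d=2$, then for all $b\ge2$,*

$$e(b^5\sqrt\kappa)\le\frac12+\frac{C_\mu}b,\tag{3.1}$$

*where $C_\mu$ depends only on $\mu$.*

*Proof.* The Gaussian density gives $\mathbb P(x+\xi_1\in\Gamma)\ge c$. By Doob's inequality, $\mathbb P(\sup_{s\le1}|\xi_s|\ge R-1)\le d\kappa/(R-1)^2$. Taking $R$ large proves the first claim.

Now let $d=2$ and $R=b^5\sqrt\kappa$. Let $\mathcal G$ be the event that $\xi$ visits

$$\mathcal D=\{z:|z_1|\ge1+\mu+\mu|z_2|\}$$

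before $|\xi|$ reaches $R-1$. On $\mathcal G$, at least one of the paths $x\pm\xi$ meets $\Gamma$ before reaching radius $R$. These two paths have the same law. It therefore suffices to show that $\mathbb P(\mathcal G)\ge1-C_\mu/b$.

Write $\xi=(X,Y)$. The variances $V_1(s),V_2(s)$ of its components lie in $[s,\kappa s]$. Define $s_1,s_2$ by

$$V_1(s_1)=b^8\kappa,\qquad V_2(s_2)=b^4\kappa.$$

By Doob's inequality, $|\xi|$ reaches $R-1$ by time $\min(s_1,s_2)$ with probability at most $8/b^2$. We show that $\xi$ visits $\mathcal D$ by that time with probability at least $1-C_\mu/b$.

*Case $s_1\le s_2$.* We have

$$\mathbb P(|Y_{s_1}|>b^3\sqrt\kappa)\le b^{-2},\qquad\mathbb P\big(|X_{s_1}|<(1+2\mu)b^3\sqrt\kappa\big)\le(1+2\mu)/b.$$

Outside these two events, $\xi_{s_1}\in\mathcal D$.

*Case $s_2<s_1$.* Note that $s_2\ge b^4$. Let $\varsigma$ be the first zero of $Y$ after time $b^2$. Since $Y$ is a time-changed Brownian motion,

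$$\mathbb P(\varsigma>s_2)=\frac2\pi\arcsin\sqrt{V_2(b^2)/V_2(s_2)}\le1/b.$$

Decompose $X=\int(A_{12}/A_{22})\,dY+X^\perp$. The Gaussian process $X^\perp$ is independent of $Y$, and its variance rate is $\det A/A_{22}\ge1$. Given $Y$, the variable $X_\varsigma$ is thus Gaussian with variance at least $b^2$. Hence $\mathbb P(|X_\varsigma|<1+\mu)\le(1+\mu)/b$. Outside these two events, $\varsigma\le s_2$ and $\xi_\varsigma\in\mathcal D$. ∎

**Theorem 3.2.** *There is $\gamma\in(0,1)$, depending only on $\Omega$ and $\kappa$, such that for every $t_0\in(0,T)$,*

$$|D^ku(x,t)|\le C\,\delta(x)^{\gamma-k}\qquad\text{on }\Omega\times[t_0,T].\tag{3.2}$$

*This holds for $k=0,1$. It also holds for $k\ge2$ if $F,J$ have bounded spatial derivatives up to order $k-1$. Moreover:*

1. *if $d=2$ and $\Omega$ is fixed, one can take $\gamma=(\log4-o(1))/\log\kappa$ as $\kappa\to\infty$;*
2. *if $\Omega$ is convex, one can take any $\gamma<1$.*

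*Proof.* Suppose that $e(R)\le\bar e$ with $\bar e\in(0,1)$, and put $\gamma_0=\log(1/\bar e)/\log R$. Assumption 2.1 is invariant under time shifts, parabolic scaling and rotations. The strong Markov property therefore gives $e(R^n)\le\bar e^{\,n}$. Hence $e(R')\le C(R')^{-\gamma_0}$ for all $R'>1$.

Since $\Omega$ is Lipschitz, there are $\mu,r_1>0$ such that each boundary point is the vertex of a copy of $\Gamma$ that avoids $\Omega$ within distance $r_1$. Let $x_0$ be a boundary point nearest to $x$. Take $t\ge t_0/2$, $s=t_0/4$ and $r=\delta(x)^\varepsilon$, with $\varepsilon\in(0,1)$.

Assume that $\delta(x)$ is so small that $\delta(x)<r<r_1$. On $\{\tau>s\}$, the path either leaves $B_r(x_0)$ without meeting the cone, or stays in $B_r(x_0)$ until time $s$. Each coordinate of $\xi$ is a Brownian motion run at speed at least $1$, so

$$\mathbb P(\tau>s)\le C(\delta(x)/r)^{\gamma_0}+Ce^{-cs/r^2}\le C\delta(x)^{(1-\varepsilon)\gamma_0}.$$

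By (2.3), $u\le C\delta^\gamma$ on $\Omega\times[t_0/2,T]$ for every $\gamma<\gamma_0$. Now (2.2), with $\rho=\min(\delta(x)/2,\sqrt{t_0/2},1)$, gives (3.2).

For (1), take $b=\log\kappa$ in (3.1). Then

$$\gamma_0=\frac{\log2-o(1)}{\frac12\log\kappa+5\log\log\kappa}.$$

For (2), a supporting half-space at $x_0$ and the reflection principle give $\mathbb P(\tau>s)\le\delta(x)/\sqrt s$. ∎

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, $u(t)$ is bounded, uniformly for $t\in[t_0,T]$, in each of the following spaces:*

- *$C^{0,\gamma}(\overline\Omega)$;*
- *$H^k(\Omega;\delta,\eta)$ for $\eta>2k-1-2\gamma$;*
- *$W^{1,q}(\Omega)$ for $1\le q<1/(1-\gamma)$;*
- *$H^\nu(\Omega)$ for $\nu<\min(\frac12+\gamma,1)$.*

*Proof.* For the Hölder bound, use (3.2) with $k=1$ when $|x-x'|\le\delta(x)/2$, and with $k=0$ otherwise. The next two bounds follow by integration, since $\Omega_\ell=\{\delta<\ell\}$ has measure at most $C\ell$.

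For the last bound we may assume $\gamma<\frac12$. Take a smooth cutoff $\zeta_\ell$ that equals $1$ on $\Omega_\ell$, vanishes on $\Omega\setminus\Omega_{2\ell}$, and satisfies $|D^j\zeta_\ell|\le C\ell^{-j}$ for $j\le2$. For $\ell\le1$,

$$\|\zeta_\ell u\|_{L^2}+\ell\,\|(1-\zeta_\ell)u\|_{H^1}\le C\ell^{1/2+\gamma}.\tag{3.3}$$

Thus $u(t)$ is bounded in $(L^2,H^1)_{1/2+\gamma,\infty}\subset H^\nu$. ∎

In particular, on balls and cubes no time regularity of $A$ is needed for an $H^1$ bound at positive times, or for a Hölder exponent above $1/2$.

### 3.2 Improved first-order estimate

**Theorem 3.4.** *Suppose also that $A$ is Lipschitz with $|A'|\le\Lambda$, where $\Lambda\ge1$. Let $\gamma<\frac12$ be an exponent for which Theorem 3.2 holds. Then*

$$\|\nabla u(t)\|_{L^2(\Omega)}\le C\Lambda^{1/4-\gamma/2},\qquad t_0\le t\le T.$$

*Proof.* Put $\ell^2=\min(1,t_0/4)/\Lambda$. By (3.3), it suffices to estimate $\zeta_\ell u$. Caccioppoli's inequality up to the boundary and (3.2) give

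$$\int_{t-\ell^2}^t\int_{\Omega_{2\ell}}|\nabla u|^2\le C\ell^{-2}\int_{t-2\ell^2}^t\int_{\Omega_{4\ell}}u^2\le C\ell^{1+2\gamma}.$$

Let $\chi$ increase linearly from $0$ to $1$ on $[t-\ell^2,t]$. The function $v=\chi\zeta_\ell u$ has zero initial and boundary values. It solves $v_t-\frac12\operatorname{div}(A\nabla v)=g$, where

$$|g|\le C(\ell^{-2}u+\ell^{-1}|\nabla u|)\mathbf 1_{\Omega_{2\ell}},\qquad\text{so that}\qquad\int_{t-\ell^2}^t\|g\|_{L^2}^2\le C\ell^{2\gamma-1}.$$

Test the Galerkin approximations of $v$ with their time derivatives. For their energy $\mathcal E=\int A\nabla v\cdot\nabla v$, this yields $\mathcal E'\le\Lambda\mathcal E+\|g\|_{L^2}^2$. Since $\Lambda\ell^2\le1$, Grönwall's inequality and passage to the limit give $\|\nabla v(t)\|_{L^2}^2\le C\ell^{2\gamma-1}\le C\Lambda^{1/2-\gamma}$. ∎

**Remark 3.5.** We do not use [1, Theorem 3.3]. As stated, it permits the same weight $\delta^2$ at every order. On a nonconvex polygon this fails even for the heat equation: a positive solution has the classical corner singularity, so it is not in $H^2$, whereas $H^3(\Omega;\delta,2)\subset H^2$. The losses below have a different source and do not occur for the heat equation.

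## 4 Sharpness of the estimates

### 4.1 Construction of the domain and the noise

Fix $L\in(0,1]$, $\beta\in\{\frac23,1\}$ and $\beta'\in(0,\beta)$. Choose $\theta\in(0,\frac16)$ so small that

$$(1-\theta^2)(1-\theta)\big(\beta-4\sqrt\theta/L\big)\big(\tfrac12-3\theta\big)>\beta'/2.\tag{4.1}$$

Let $M$ be a positive multiple of $3$, let $N\in\{1,M\}$, and suppose that

$$\kappa\ge2\theta^{-8}M^2.\tag{4.2}$$

The length and time scales are $\ell_j=M^{-j}$ and $\Delta_j=\theta^2\ell_j^2$.

**The domain.** Define

$$\psi(z)=L\operatorname{dist}\big(z,\mathbb Z+[0,1-\beta]\big),\qquad\phi(z)=\sup_{j\ge0}\ell_j\,\psi(z/\ell_j).$$

The function $\phi$ is $L$-Lipschitz, and $0\le\phi(z)\le L\min(|z|,\frac12)$. We consider any domain $\Omega$ such that, for some $r_0>0$,

$$\{x\in B_{r_0}(0):x_2>-\phi(x_1)\}\subset\Omega.\tag{4.3}$$

**The noise.** We use the backward time $s=T-t$ and take

$$A(T-s)=\operatorname{diag}(a(s),1,\dots,1).\tag{4.4}$$

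A *block of level $j$* is a half-open time interval of length $\Delta_j$. We start from the single block $[0,\Delta_{j_0})$, where $j_0$ is chosen below. Each block of level $j$ is divided, from left to right, into:

- $N$ blocks of level $j+1$, its *children*, numbered $N,N-1,\dots,1$;
- a *burst of level $j$*, of length $\theta^4\Delta_{j+1}$;
- the remaining interval, its *rest*.

Since $M+1\le M^2/2$, the rest has length at least $\Delta_j/2$. A block of level $n$ is specified by its sequence of child numbers $(i_{j_0+1},\dots,i_n)$, which we call its *address*.

We say that $a$ has *depth* $n\le\infty$ if $1\le a\le\kappa$, if $a=1$ outside the bursts, and if the mean of $a$ is at least $\kappa/2$ on every burst of level less than $n$. By (4.2), the integral of $a$ over such a burst of level $j$ is at least $\theta^{-2}\ell_j^2$.

Finally, put

$$\alpha_1=\frac{\beta'}2,\qquad\alpha_i=\frac{\theta\beta'}{4\sqrt i}\quad(i\ge2).$$

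**Lemma 4.1.** *One can choose $j_0$, independently of $F,J,\sigma_0$, so that the following holds for every $p>1$. Let $n>j_0$, let $a$ have depth $n$, and let $I$ be the block with address $(i_{j_0+1},\dots,i_n)$. Then*

$$u(x,T-s)\ge c\,(\alpha_{i_{j_0+1}}\cdots\alpha_{i_n})^p\qquad\text{for }s\in I,\quad|x|\le r_0/2,\quad x_2\ge\ell_n.$$

*The constant $c$ does not depend on $n$, $I$ or $a$.*

*Proof.* Start the process of Section 2.3 from $x$ at backward time $s$. Its first two coordinates $X,Y$ are independent. The variance rate of $X$ is $a$, and $Y$ is a standard Brownian motion.

Let $s_j$ be the right endpoint of the block of level $j$ that contains $I$. Call $[s,s_n]$ stage $n$, and call $[s_{j+1},s_j]$ stage $j$ for $j_0\le j<n$. Stage $j$ *succeeds* if:

- $Y>-\phi(X)$ throughout the stage;
- $Y_{s_j}\ge\theta^2\ell_j$;
- the whole process stays within $R\ell_j$ of its position at the start of the stage.

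Here $R$ is a large constant with $d\kappa/R^2\le\frac14$. By Doob's inequality, the third condition fails with probability at most $d\kappa/R^2$.

(**Step 1**) During stage $n$, the coordinate $Y$ stays within $\ell_n/2$ of $x_2$ with probability at least $1-4\theta^2$. Hence this stage succeeds with probability at least $\frac12$.

(**Step 2**) Let $j<n$ and $i=i_{j+1}$. Condition on the path up to time $s_{j+1}$, and suppose that stage $j+1$ has succeeded. Let $s'$ be the end of the burst of level $j$ that lies in stage $j$. Then

$$s'-s_{j+1}=(i-1+\theta^4)\Delta_{j+1}.$$

Consider the following events, which are conditionally independent.

- (a) On $[s_{j+1},s']$, the increment of $Y$ stays above $-\theta^2\ell_{j+1}$.
- (b) $\psi(X_{s'}/\ell_j)>2\sqrt\theta$.
- (c) On $[s',s_j]$, both $X$ and $Y$ stay within $\sqrt\theta\,\ell_j$ of their values at $s'$, and $Y_{s_j}-Y_{s'}\ge\theta^2\ell_j$.

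Suppose that all three occur. Then $Y>0\ge-\phi(X)$ on $[s_{j+1},s']$. On $[s',s_j]$ we have $Y>-\sqrt\theta\,\ell_j$, while

$$\phi(X)\ge\ell_j\psi(X/\ell_j)>(2-L)\sqrt\theta\,\ell_j\ge\sqrt\theta\,\ell_j.$$

Also $Y_{s_j}\ge\theta^2\ell_j$. Thus the first two conditions for success hold.

Let $\mathcal N$ be a standard normal variable. By the reflection principle, (a) has probability

$$\mathbb P\big(|\mathcal N|<\theta/\sqrt{i-1+\theta^4}\big).$$

This is at least $1-\theta^2$ if $i=1$, and at least $\theta/(2\sqrt i)$ if $i\ge2$.

The variable $X_{s'}/\ell_j$ is conditionally Gaussian with variance at least $\theta^{-2}$. Its density modulo $1$ is therefore at least $1-2\sum_{m\ge1}e^{-2\pi^2m^2/\theta^2}\ge1-\theta$. Hence (b) has probability at least $(1-\theta)(\beta-4\sqrt\theta/L)$.

The interval $[s',s_j]$ is a rest. Its length lies in $[\Delta_j/2,\Delta_j]$, and $a=1$ there. Hence (c) has probability at least $\mathbb P(\mathcal N\ge\sqrt2\,\theta)-2\theta\ge\frac12-3\theta$.

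By (4.1), the product of these three lower bounds is strictly greater than $\alpha_i$. Choose $R$ so that $d\kappa/R^2$ is smaller than each of the $N$ differences. Then stage $j$ succeeds with conditional probability at least $\alpha_i$.

(**Step 3**) The constant $R$ does not depend on $j_0$. Choose $j_0$ so that $2R\ell_{j_0}\le r_0/4$ and $\Delta_{j_0}\le T/2$. All stages succeed with probability at least $\frac12\alpha_{i_{j_0+1}}\cdots\alpha_{i_n}$.

On this event the path stays within $2R\ell_{j_0}$ of $x$, so it remains in $\Omega$ by (4.3). At backward time $\Delta_{j_0}$ it lies in the fixed compact set

$$\{z:|z|\le3r_0/4,\ z_2\ge\theta^2\ell_{j_0}\}\subset\Omega.$$

Proposition 2.3(2) and (2.4) complete the proof. ∎

### 4.2 Loss of regularity at a fixed time

Take $\beta=\frac23$, $\Omega=\Omega_\phi$ and $r_0=1$. For $n>j_0$, let $E_n$ be the set of $z\in[0,\ell_{j_0})$ whose first $n$ digits in base $M$ are all less than $M/3$. It is a union of $(M/3)^{n-j_0}$ intervals of length $\ell_n$. If $z\in E_n$, then $\psi(z/\ell_j)=0$ for all $j<n$, and so $\phi(z)\le\ell_n$. Set

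$$U_n=E_n\times[\ell_n,2\ell_n]\times[0,\ell_{j_0}]^{d-2}.$$

These sets are pairwise disjoint. They lie in $U\cap B_{1/2}(0)$, by the choice of $R$ and $j_0$, and they satisfy

$$|U_n|=c\,3^{-n}\ell_n,\qquad\ell_n\le\varrho\le3\ell_n\ \text{ on }U_n.\tag{4.5}$$

**Theorem 4.2.** *Let $d\ge2$, $L\in(0,1]$ and $\varepsilon>0$. Let $\kappa$ be sufficiently large in terms of $L$ and $\varepsilon$, and put*

$$\nu=\frac12+\frac{\log27+\varepsilon}{\log\kappa}.$$

*There is an $L$-Lipschitz function $\phi$ such that the following hold on $\Omega_\phi$.*

1. *There is a matrix $A$ of the form (4.4), with $1\le a\le\kappa$, such that for all $F,J,\sigma_0$ satisfying Assumption 2.2,*

$$u(T)\notin H^\nu,\qquad\nabla u(T)\notin L^{2\nu},\qquad u(T)\notin H^k(\Omega_\phi;\delta,2k-2\nu)\quad\text{for all }k\ge1.$$

*One may require either that $a$ take only the values $1$ and $\kappa$, or that $A\in C^\infty([0,T))$.*

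2. *There are matrices $A_n\in C^\infty([0,T])$ of the same form, with $\Lambda_n=\|A_n'\|_\infty\to\infty$, whose solutions satisfy*

$$\|\nabla u_n(T)\|_{L^2}\ge c\,\Lambda_n^{(1-\nu)/2}.$$

*Here $\sigma_0$ is fixed, and $F,J$ may depend on $n$ provided they are uniformly bounded.*

*Proof.* Choose $\beta'<\frac23$ and $p>1$ with $3(2/\beta')^{2p}<27e^\varepsilon$, and then choose $\theta$ by (4.1). Take $N=1$, and let $M$ be the largest multiple of $3$ that satisfies (4.2).

Then $\log M=\frac12\log\kappa+O(1)$, so $M^{2\nu-1}\to27e^\varepsilon$ as $\kappa\to\infty$. For large $\kappa$ we thus have $\nu<1$ and $M^{2\nu-1}\ge3(2/\beta')^{2p}$.

Since $N=1$, every block contains $s=0$. Put $m_n=(\beta'/2)^{pn}$. If $a$ has depth $n$, then Lemma 4.1 and (4.5) give

$$u(\cdot,T)\ge c\,m_n\ \text{ on }U_n,\qquad m_n^2|U_n|\ge c\,\ell_n^{2\nu}.\tag{4.6}$$

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi\ge\frac12$. Let $\chi_j$ be its rescaling to the burst of level $j$, which is $[\Delta_{j+1},(1+\theta^4)\Delta_{j+1})$.

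For (1), take either $a=\kappa$ on all bursts, or $a=1+(\kappa-1)\sum_{j\ge j_0}\chi_j$. Both choices have infinite depth. The second is smooth for $s>0$, because the bursts accumulate only at $0$. Since $m_n^{2\nu}\ge m_n^2$, (4.5) and (4.6) show that

$$\int_{U_n}\frac{u(T)^2}{\varrho^{2\nu}}\ge c,\qquad\int_{U_n}\frac{u(T)^{2\nu}}{\varrho^{2\nu}}\ge c\qquad\text{for every }n>j_0.$$

Both integrals over $U$ therefore diverge, and Lemma 2.4 gives the three assertions.

For (2), take $a_n=1+(\kappa-1)\sum_{j_0\le j<n}\chi_j$. This function has depth $n$, and $\Lambda_n=C\ell_n^{-2}$. Lemma 2.4 with $q=2$, together with (4.6), gives

$$\|\nabla u_n(T)\|_{L^2}^2\ge c\,\ell_n^{2\nu-2}=c\,\Lambda_n^{1-\nu}.\qquad∎$$

Since $\nu\to\frac12$ as $\kappa\to\infty$, the exponents $\frac12$, $2k-1$ and $\frac14$ of Section 3 cannot be improved uniformly in $\Omega$ and $\kappa$. In the plane, the gain of order $1/\log\kappa$ from Theorem 3.2(1) is matched in order by the examples. For smooth $h$, the same conclusions hold for the density $e^\Phi u$.

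### 4.3 The Hölder exponent on polygons

Let $\gamma^*(\Omega,\kappa)$ be the supremum of those $\gamma\le1$ for which $u(T)\in C^{0,\gamma}(\overline\Omega)$ whenever Assumptions 2.1 and 2.2 hold.

**Theorem 4.3.** *For every nonconvex Lipschitz polygon $\Omega\subset\mathbb R^2$,*

$$\lim_{\kappa\to\infty}\gamma^*(\Omega,\kappa)\log\kappa=\log4.$$

*The upper bound is obtained from matrices $A$ that take two values and do not depend on $F,J,\sigma_0$.*

*Proof.* The lower bound follows from Theorem 3.2(1) and Corollary 3.3.

For the upper bound, choose orthonormal coordinates in which $\Omega$ coincides near a reentrant vertex with $\{x_2>-L'|x_1|\}$, where $L'>0$. Take $L=\min(L',1)$ and $\beta=1$. Then (4.3) holds, because $\phi(z)\le L|z|$.

Fix $\beta'<1$ and $p>1$. Take $N=1$, take $M$ maximal in (4.2), and let $a=\kappa$ on all bursts. By Lemma 4.1,

$$u((0,\ell_n),T)\ge c\,\ell_n^{\gamma_1},\qquad\gamma_1=\frac{p\log(2/\beta')}{\log M}.\tag{4.7}$$

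Since $u(0,T)=0$, it follows that $\gamma^*\le\gamma_1$. Hence

$$\limsup_{\kappa\to\infty}\gamma^*\log\kappa\le2p\log(2/\beta').$$

Let $p\downarrow1$ and $\beta'\uparrow1$. ∎

We now recall the critical exponent of [8]. Let $\mathcal K$ be a planar wedge, let $A$ be defined on $\mathbb R$, and put $\mathcal Q_R=(B_R(0)\cap\mathcal K)\times(t_1-R^2,t_1]$. The exponent $\lambda_c^+$ is the supremum of those $\lambda$ for which

$$|u(x,t)|\le C_\lambda(|x|/R)^\lambda\sup_{\mathcal Q_{3R/4}}|u|\qquad\text{on }\mathcal Q_{R/2}.\tag{4.8}$$

The inequality must hold for all $t_1$, all $R$, and all solutions of $u_t=\frac12\operatorname{tr}(AD^2u)$ in $\mathcal Q_R$ that vanish on $\partial\mathcal K$. For constant $A$, one has $\lambda_c^+=\pi/\vartheta$, where $\vartheta$ is the opening of $A^{-1/2}\mathcal K$ [8, Theorem 2].

**Corollary 4.4.** *Let $\mathcal K$ have opening in $(\pi,2\pi)$, and let $\varepsilon>0$. There is a piecewise constant matrix $A$ with $\lambda_c^+<\varepsilon$ that takes two values and has finitely many jumps in each bounded interval. Each of its two values has critical exponent greater than $\frac12$. Hence the formula in [8, Theorem 2(8)] does not extend to infinitely many layers.*

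*Proof.* Use the preceding proof for a polygon that agrees with $\mathcal K$ near the vertex. Take $F=J=0$, and take $\kappa$ so large that $\gamma_1<\varepsilon$. Let $\hat a=\kappa$ on $\bigcup_{m\ge0}M^{2m}[1,1+\theta^4)$ and $\hat a=1$ elsewhere. Set $A(t)=\operatorname{diag}(\hat a(-t),1)$.

Let $a_n$ equal $\kappa$ on the bursts of level less than $n$, and $1$ elsewhere. Then $a_n$ has depth $n$, and $a_n(s)=\hat a(s/\Delta_n)$ on $[0,\Delta_{j_0})$. The corresponding solutions $u_n$ are uniformly bounded, and $u_n$ satisfies (4.7) at the index $n$.

Suppose that (4.8) holds for $A$ with exponent $\lambda$. That inequality is invariant under parabolic scaling and time shifts. It therefore applies to every $u_n$, with $t_1=T$, a fixed small $R$, and the same constant. This gives $c\,\ell_n^{\gamma_1}\le C\ell_n^\lambda$ for all large $n$, so $\lambda\le\gamma_1$. ∎

### 4.4 Estimates integrated in time

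The preceding examples lose regularity at one instant. Taking $N=M$ produces a Cantor set of such instants. Their total effect is governed by the series $\sum\alpha_i^2$, which diverges.

**Theorem 4.5.** *Let $d\ge2$ and $L\in(0,1]$. There are $\varepsilon_0\in(0,\frac12)$, $\kappa<\infty$, an $L$-Lipschitz function $\phi$, and a matrix (4.4) with $a\in\{1,\kappa\}$, with the following property. For all $F,J,\sigma_0$ satisfying Assumption 2.2 and all $k\ge1$,*

$$u\notin L^2\big(\tfrac T2,T;H^{3/2-\varepsilon_0}(\Omega_\phi)\big),\qquad u\notin L^2\big(\tfrac T2,T;H^k(\Omega_\phi;\delta,2k-3+2\varepsilon_0)\big).$$

*Proof.* Take $\beta=\frac23$ and $\beta'=\frac12$, and fix $\theta$ by (4.1). The numbers $\alpha_i$ do not depend on $M$. We can therefore choose $N=M$ with $\sum_{i\le M}\alpha_i^2>6$, and then $p>1$ with $\sum_{i\le M}\alpha_i^{2p}\ge6$. Take $\kappa$ as in (4.2), let $a=\kappa$ on all bursts, and put $\varepsilon_0=\log2/(2\log M)$.

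For a block $I$ of level $n$, write $m_I=(\alpha_{i_{j_0+1}}\cdots\alpha_{i_n})^p$. Summing over all addresses gives

$$\sum_Im_I^2\ge6^{\,n-j_0}.\tag{4.9}$$

The blocks of level $n$ are disjoint. Lemma 4.1 and (4.5) therefore yield

$$\int_{T/2}^T\int_{U_n}u^2\ge c\,\Delta_n|U_n|\,6^n=c\,2^n\ell_n^3=c\,\ell_n^{3-2\varepsilon_0}.$$

Hence $\int_{T/2}^T\int_Uu^2\varrho^{-3+2\varepsilon_0}=\infty$. Apply Lemma 2.4 at each time, with $\nu=\frac32-\varepsilon_0$. ∎

**Corollary 4.6.** *In the example of Theorem 4.5, let the signal have zero drift and a bounded initial density on $\Omega_\phi$. Let $\omega$ be the joint law of its exit position and exit time, restricted to $\partial\Omega_\phi\times(0,T]$. For every $q>2-2\varepsilon_0$, and in particular for $q=2$, the measure $\omega$ has no $L^q$ density with respect to surface measure times $dt$.*

*Proof.* The density of the killed signal solves (2.1) with $F=J=0$. Let $\Sigma_n$ be the part of the graph $x_2=-\phi(x_1)$ over the $\ell_n$-neighbourhood, in the maximum norm, of $E_n\times[0,\ell_{j_0}]^{d-2}$. Its surface measure is at most $C3^{-n}$.

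Let $s$ be the midpoint of a block $I$ of level $n$, and suppose that the killed signal is in $U_n$ at time $T-s$. Consider the following event during the next $\Delta_n/2$ units of time: the coordinate $x_2$ falls by $4\ell_n$ before rising by $\ell_n$, and every other coordinate moves by at most $\ell_n$. By independence and Brownian scaling, this event has probability at least $c$, uniformly in $n$ and $I$.

On this event $\phi(x_1)\le2\ell_n$ throughout, and $x_2$ reaches $-2\ell_n$. The signal therefore exits through $\Sigma_n$. Lemma 4.1 now gives

$$\omega(\Sigma_n\times(T-I))\ge c\,m_I\,3^{-n}\ell_n.$$

We may assume $q\le2$. Suppose that $\omega$ has a density $g$. Apply Hölder's inequality on each set $\Sigma_n\times(T-I)$, and use $m_I^q\ge m_I^2$ and (4.9). This gives

$$\int g^q\ge c\sum_I\frac{(m_I3^{-n}\ell_n)^q}{(3^{-n}\ell_n^2)^{q-1}}\ge c\,2^n\ell_n^{2-q}=c\,\ell_n^{2-2\varepsilon_0-q}.$$

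The right-hand side tends to infinity with $n$. ∎

## 5 Conclusions

On convex domains, the first-order estimate for the PR-DMZ equation at positive times needs no time regularity of the state noise. A perturbation of the cube with arbitrarily small Lipschitz constant can destroy this. Over all Lipschitz domains and ellipticity ratios, the optimal Sobolev index for measurable $A$ is $1/2$, and the optimal weight at order $k$ is $\delta^{2k-1}$. Under the time-derivative assumption of [1], the optimal power of $\|A'\|_\infty$ in the $H^1$ bound is $1/4$. On nonconvex polygons, the Hölder exponent is determined to leading order in $\kappa$.

Two quantities are not determined here. In the planar Sobolev gain of order $1/\log\kappa$, our estimate has the constant $\log4$, while our example has $\log27$. For regularity integrated in time, the optimal Sobolev index lies in $[1,3/2)$, by the energy estimate and Theorem 4.5, but we do not know its value.
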